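\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{geometry}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vx}{{\bm x}}
\newcommand{\vz}{{\bm z}}
\newcommand{\vs}{{\bm s}}
\newcommand{\mA}{{\bm A}}
\newcommand{\mX}{{\bm X}}
\newcommand{\mM}{{\bm M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pu}[1]{\{\!\{#1\}\!\}}
\newcommand{\QM}{\textup{($L_1$-$L_2$-QM)}}
\newcommand{\QMI}{\textup{($L_1$-$L_2$-QM-Ineq)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Diag}{Diag}

\title{The Continuous Relaxation of Sparse PCA has No Exact Semidefinite Formulation for $n\ge4$ and $1<k<n-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
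\begin{abstract}
The continuous relaxation of Sparse Principal Component Analysis (SPCA) maximizes a quadratic form over the unit vectors of $\RR^n$ whose $L_1$ norm is at most $\sqrt{k}$. For all $n\ge2$ and $k>1$, we determine whether a single semidefinite program, with the quadratic form entering through its objective, always gives the optimal value. If $k\ge n-1$, a program of size $2n+1$ does. If $n\ge4$ and $1<k<n-1$, no program of any size does, even when only positive semidefinite forms are allowed. For $n=3$ an exact program always exists. The lower bound uses no complexity assumption, and the same classification holds when the unit sphere is replaced by the unit ball.
\end{abstract}

\vspace{1em}

\section{Introduction}
\label{sec:intro}

Given a symmetric matrix $\mA\in\RR^{n\times n}$ with $n\ge2$ and a real number $k>1$, we study the problem
\begin{equation}
\label{eq:qm}
 (L_1\text{-}L_2\text{-QM})\ \max_{\vx\in\RR^n}\ \vx^\top\mA\vx\quad\text{s.t.}\quad \|\vx\|_1\le\sqrt{k},\ \ \|\vx\|_2=1.
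\end{equation}
It goes back to Jolliffe et al.\ \cite{jolliffe}. For integer $k$ it relaxes
\begin{equation}
 (\text{SPCA})\ \max_{\vx\in\RR^n}\ \vx^\top\mA\vx\quad\text{s.t.}\quad \|\vx\|_0\le k,\ \ \|\vx\|_2=1,
\end{equation}
and for $\mA\succeq0$ the two values agree up to a constant factor \cite{dey}. We also treat the variant
\begin{equation}
\label{eq:qmi}
 (L_1\text{-}L_2\text{-QM-Ineq})\ \max_{\vx\in\RR^n}\ \vx^\top\mA\vx\quad\text{s.t.}\quad \|\vx\|_1\le\sqrt{k},\ \ \|\vx\|_2\le1.
\end{equation}

Li and Xia \cite{lixia} recently proved that \eqref{eq:qm} and \eqref{eq:qmi} are NP-hard. They scale the $L_1$ radius to $1$, so that the $L_2$ radius is $R=1/\sqrt k$. They observe that $k\ge n$ gives an eigenvalue problem, and their reduction from the clique problem uses the range $1<k<n$.

NP-hardness does not prevent a problem from having an exact semidefinite formulation. For instance, the value of (SPCA) is the maximum of $\langle\mA,\mX\rangle$ over the matrices of trace one that are sums of positive semidefinite matrices supported on $k\times k$ principal blocks. We ask whether the relaxation has a formulation of this kind:
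\begin{equation}
\label{eq:general}
 \sup_{\vz\in\RR^p}\ \langle\mA,\pi(\vz)\rangle\quad\text{s.t.}\quad\mM(\vz)\succeq0.
\end{equation}
Here $\pi$ and $\mM$ are affine maps into the symmetric matrices of orders $n$ and $m$, and $m$ is called the \emph{size}. The maps may have arbitrary real coefficients and may depend on $n$ and $k$, but not on $\mA$. Linear equations cost nothing, as they only restrict $\vz$ to an affine subspace. We call \eqref{eq:general} \emph{exact} for a problem if the two optimal values coincide for every symmetric $\mA$.

The usual semidefinite bounds for \eqref{eq:qm}, such as those in \cite{daspremont,luss}, have the form \eqref{eq:general} or its dual. So does each fixed level of the moment hierarchy. A simple example combines Nesterov's relaxation of the $L_1$ ball \cite{nesterov} with a trace constraint:
\begin{equation}
\label{eq:sdp}
 (\text{SDP})\ \max_{\mX,\,\bm d}\ \langle\mA,\mX\rangle\quad\text{s.t.}\quad 0\preceq\mX\preceq\Diag(\bm d),\ \ \sum_{i=1}^n d_i\le k,\ \ \tr\mX=1.
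\end{equation}

Previous work on sparse PCA analyzes the gaps \cite{chan} or the tightness \cite{cifuentes} of particular relaxations. Results that exclude all semidefinite formulations of a convex semialgebraic set begin with Scheiderer \cite{scheiderer}. The closest to ours is the theorem of Bodirsky, Kummer and Thom \cite{bkt} that the copositive cone of order at least five has no such formulation. Nishijima \cite{nishijima} extended it to symmetric cones of rank at least five. These obstructions need at least five variables. In four variables, quadratic optimization over the $L_1$ ball alone has an exact formulation, by Diananda's theorem \cite{diananda} applied to each facet.

We give a complete answer for $k>1$: \emph{each of \eqref{eq:qm} and \eqref{eq:qmi} has an exact semidefinite formulation if and only if $n\le3$ or $k\ge n-1$.} In the other cases, no formulation is correct even on all covariance matrices $\mA\succeq0$. Thus for $n\ge4$, either the small program (SDP) is exact for \eqref{eq:qm} or no program is. In the notation of \cite{lixia}, and for $n\ge4$, semidefinite formulations extend the eigenvalue regime $R\le1/\sqrt n$ to $R\le1/\sqrt{n-1}$ and to no other radius below $1$. For every integer $2\le k\le n-2$, passing from (SPCA) to its relaxation destroys semidefinite representability. This happens already for $n=4$ and $k=2$. These statements are unconditional. They concern formulations and are not lower bounds on running time.

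The threshold has a geometric meaning. The feasible set of \eqref{eq:qm} is a sphere with $2^n$ open caps removed, and these caps overlap exactly when $k<n-1$. Yang, Anstreicher and Burer \cite{hollows} showed that removing non-intersecting ellipsoidal hollows preserves exactness, and our result for $k\ge n-1$ follows that principle. Our main work is to show that, for $n\ge4$, the crease where two caps meet defeats every semidefinite program. The proof combines Scheiderer's idea of expanding a uniform sum-of-squares certificate at a generic point with the fractional powers of \cite{bkt}. It then exhibits a nonnegative polynomial for which no certificate of the resulting type exists.

\section{Main results}
\label{sec:main}

A \emph{spectrahedral shadow} of size $m$, or \emph{shadow} for short, is a set $\{\pi(\vz)\mid\mM(\vz)\succeq0\}$ in a Euclidean space, where $\pi$ and $\mM$ are affine and $\mM(\vz)$ is symmetric of order $m\ge0$. Affine images, affine preimages and sections by affine subspaces do not increase the size. For a set $Q$ of vectors, let
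\[
 H(Q)=\conv\{\vx\vx^\top\mid\vx\in Q\}.
\]
This is a convex cone whenever $Q$ is a cone, convex or not. We write $H_=$ and $H_\le$ for the hulls of the feasible sets of \eqref{eq:qm} and \eqref{eq:qmi}. The optimal values are the maxima of $\langle\mA,\cdot\rangle$ over these compact sets. With
\[
 K=\{\vx\in\RR^n\mid\|\vx\|_1^2\le k\|\vx\|_2^2\},
\]
the cone $H(K)$ is the conic hull of $H_=$, and $H_=$ is its section by $\tr\mX=1$.

Besides semidefinite duality, we use the following known results.

\begin{lemma}
\label{lem:known}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{\cite[Chapter 3]{netzer}} Finite intersections, finite sums, convex hulls of finite unions, closures, conic hulls and dual cones of shadows are shadows.
\item[(b)] \textup{\cite{diananda,sturm}} The cone $H(\RR^3_+)$ is a shadow. So is $H(Q)$ when $Q$ lies in a plane of $\RR^3$ avoiding the origin and is a triangle or the intersection of a disc with a half-plane.
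\item[(c)] \textup{\cite[Chapter 2]{bpr}} The Puiseux series over a real closed field form a real closed field. A first-order sentence about ordered fields, with real coefficients, that holds in $\RR$ holds in every real closed extension of $\RR$.
\end{enumerate}
\end{lemma}

The first step turns the question into one about $H_=$.

\begin{lemma}
\label{lem:hull}
Let $v(\mA)$ be the optimal value of \QM, or that of \QMI. If a program \eqref{eq:general} has value $v(\mA)$ for every $\mA\succeq0$, then $H_=$ is a shadow.
\end{lemma}
\begin{proof}
Let $C$ be the shadow described by the program. The set
\[
 D=\{(\mA,\lambda)\mid\mA\succeq0,\ \lambda\ge v(\mA)\}
  =\{(\mA,\lambda)\mid\mA\succeq0,\ \lambda\ge\langle\mA,\mX\rangle\ \ \forall\mX\in C\}
\]
is a shadow by Lemma \ref{lem:known}(a). Hence so is
\[
 C'=\{\mX\mid\langle\mA,\mX\rangle\le\lambda\ \ \forall(\mA,\lambda)\in D\}.
\]
By separation, $C'$ consists of the differences $\mX'-\bm P$ with $\bm P\succeq0$ and $\mX'$ in the relevant hull, $H_=$ or $H_\le$. Such a difference has trace one exactly when $\bm P=0$ and $\mX'\in H_=$. So $H_=$ is a section of $C'$.
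\end{proof}

The conclusion also holds if $v(\mA)$ is the value of a semidefinite minimization problem whose constraints are jointly affine in $\mA$ and the variables, because $D$ is then the closure of a shadow.

We next treat the two parameter regimes in which exact formulations exist.

\begin{lemma}
\label{lem:large}
If $k>1$ and $k\ge n-1$, then \textup{(SDP)} is exact for \QM. With $\tr\mX\le1$ in place of $\tr\mX=1$, it is exact for \QMI.
\end{lemma}
\begin{proof}
We handle both problems together, each with its own trace constraint. For a feasible $\vx$, put $d_i=\|\vx\|_1|x_i|$. Then $\sum_id_i\le k$, and $\vx\vx^\top\preceq\Diag(\bm d)$ by the Cauchy--Schwarz inequality. Thus (SDP) is a relaxation.

Conversely, every feasible $\mX$ lies in the compact convex set $C$ defined by the trace constraint and
\[
 \mX\succeq0,\qquad\vs^\top\mX\vs\le k\quad\forall\vs\in\{\pm1\}^n.
\]
If $\vx\vx^\top\in C$, then $\vx$ is feasible, since $\|\vx\|_1^2=\max_{\vs}(\vs^\top\vx)^2$. It therefore suffices to show that no extreme point $\mX$ of $C$ has rank two or more.

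Suppose one does. If the inequalities for $\vs$ and $\tilde\vs\ne\pm\vs$ are both active, then
\[
 2k=\langle\vs\vs^\top+\tilde\vs\tilde\vs^\top,\mX\rangle\le\bigl(n+|\vs^\top\tilde\vs|\bigr)\tr\mX\le2n-2\le2k.
\]
Equality holds throughout. So $|\vs^\top\tilde\vs|=n-2=k-1>0$, and the range of $\mX$ lies in the top eigenspace of $\vs\vs^\top+\tilde\vs\tilde\vs^\top$. That eigenspace is a line, which is impossible. Hence at most one pair $\pm\vs$ is active.

We finish with Pataki's dimension count \cite{pataki}. The symmetric matrices with range in that of $\mX$ form a space of dimension at least three. It contains a nonzero $\bm N$ with $\tr\bm N=0$ and with $\vs^\top\bm N\vs=0$ for the active pair, if there is one. Then $\mX\pm\varepsilon\bm N\in C$ for small $\varepsilon$, so $\mX$ is not extreme.
\end{proof}

For $n=3$ and $1<k<2$, (SDP) is not exact. To see this, take $\mA=\bm I-\bm1\bm1^\top$ and $\theta=\min\{k-1,1/2\}$. The matrix $\mX=(\bm I+\theta\mA)/3$ with $d_i=(1+\theta)/3$ is feasible and has value $2\theta>k-1$. In \eqref{eq:qm}, however, $\vx^\top\mA\vx\le\|\vx\|_1^2-1\le k-1$. A different program works in this case. We obtain it from nonnegativity on boundary curves, an approach used for another planar region in \cite{zhang}.

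\begin{lemma}
\label{lem:three}
If $n=3$ and $1<k<2$, then $H_=$ and $H_\le$ are shadows.
\end{lemma}
\begin{proof}
Let $T=\{\bm u\in\RR_+^3\mid u_2^2\ge u_1u_3\}$. We first show that $H(T)$ is a shadow. This cone is closed, and it is dual to the cone $N$ of quadratic forms that are nonnegative on $T$. A form $f$ is nonnegative on the boundary $\partial T$ exactly when
\[
 \varphi_1(s)=f(1,s,0),\qquad\varphi_2(s)=f(0,s,1),\qquad\varphi_3(s)=f(1,s,s^2)
\]
are nonnegative for $s\ge0$. Equivalently, each $\varphi_j(s^2)$ is a sum of squares. Hence
\[
 N_i=\{f\mid f\ge0\text{ on }\partial T,\ f(\bm e_i)=0\},\qquad i=1,2,3,
\]
are shadows. Let $N_0$ be the cone of positive semidefinite forms. It suffices to prove
\begin{equation}
\label{eq:N}
 N=N_0+N_1+N_2+N_3.
\end{equation}

A form in $N_1$ is affine in $u_1$. For $u_3>0$, the variable $u_1$ ranges over $[0,u_2^2/u_3]$, and both endpoints give points of $\partial T$. Thus $N_1\subseteq N$, and symmetrically $N_3\subseteq N$. A form in $N_2$ is affine in $u_2$ with slope $au_1+bu_3$, where $a,b\ge0$ because $\varphi_1,\varphi_2\ge0$. It is therefore smallest at $u_2=\sqrt{u_1u_3}$, and $N_2\subseteq N$.

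For the other inclusion, note that $N$ is closed and pointed, so it is generated by its extreme rays. Suppose that $f$ spans an extreme ray and lies in none of $N_0,\dots,N_3$. Then $f(\bm e_i)>0$ for all $i$. At a zero $\bm p\ne0$ of $f$ in $T$, an open half-space of directions $\bm v$ points into $T$. If $\nabla f(\bm p)=0$, the identity $f(\bm p+\theta\bm v)=\theta^2f(\bm v)$ gives $f\in N_0$. So every such zero is a smooth point of $\partial T$ at which the inward derivative of $f$ is positive. There are three cases.
\begin{itemize}
\item If $\varphi_3$ has four positive roots, counted with multiplicity, then it is a square. So $f=\ell^2+\lambda(u_2^2-u_1u_3)$ for a linear form $\ell\ne0$. The inward derivative gives $\lambda>0$, contradicting extremality.
\item If $\varphi_1$ and $\varphi_2$ have positive roots $a$ and $b$, then these are double roots, and $f=f(\bm e_2)(u_2-au_1-bu_3)^2+\lambda u_1u_3$. Again $\lambda>0$, contradicting extremality.
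\item Otherwise $f$ vanishes on at most two rays of $T$, each given by a root of multiplicity two. Choose a linear form $\ell\ne0$ that vanishes on them. On the section $\bm1^\top\bm u=1$, take local coordinates $(s,r)$ centered at a zero, in which $T$ is given by $r\ge0$. There $f$ is at least a positive multiple of $s^2+r$, while $\ell^2=O(s^2+r^2)$. By compactness, $f-\varepsilon\ell^2\in N$ for some $\varepsilon>0$. Extremality then forces $f\in N_0$, a contradiction.
\end{itemize}
This proves \eqref{eq:N}.

Now let the plane $\bm1^\top\vx=\sqrt k$ meet $\RR^3_+$ in the triangle $\Delta$ and the unit ball in the disc $\Omega$. As $1<k<2$, the vertices of $\Delta$ lie outside $\Omega$ and the midpoints of its edges lie inside. The set $K\cap\RR^3_+$ is the cone over the three curved triangles that remain when the open disc is removed from $\Delta$. In each of them, the tangents at the two ends of the arc meet at an interior point. Joining that point to the three corners gives two ordinary triangles and a region bounded by the arc and its two tangents. The cone over this last region is linearly isomorphic to $T$. Taking all orthants, we see that $H(K)$ is a finite sum of linear images of $H(\RR^3_+)$ and $H(T)$. So $H(K)$ and $H_=$ are shadows.

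Finally, $H_\le$ is the convex hull of $\{0\}$, $H_=$, and the copies of $H(\Delta\cap\Omega)$ under sign changes. The set $\Delta\cap\Omega$ is the union of a hexagon and three circular segments, so parts (a) and (b) of Lemma \ref{lem:known} apply.
\end{proof}

We turn to the lower bound. We shall magnify $K$ near a crease, so we need to know that shadows of bounded size survive limits. This is the analogue for convex bodies of the lower semicontinuity of positive semidefinite rank \cite{psdrank}, and we include a proof.

\begin{lemma}
\label{lem:limit}
If nonempty bounded shadows $C_j$ of size at most $m$ converge in Hausdorff distance to a compact set $C$, then $C$ is a shadow.
\end{lemma}
\begin{proof}
Fix $j$. Among the representations $\pi(S)$, $S=\{\vz\in\RR^p\mid\mM(\vz)\succeq0\}$, of sets with the same closure as $C_j$, choose one of least size and, subject to that, with least $p$. Write $\mM_0$ for the linear part of $\mM$. This representation has three properties.

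First, $\mM(\vz)\succ0$ for some $\vz$. Otherwise, by convexity, the matrices $\mM(\vz)$ with $\vz\in S$ share a kernel vector $\bm v\ne0$. Imposing $\mM(\vz)\bm v=0$ and compressing $\mM$ to $\bm v^\perp$ gives the same set with smaller size.

Second, $\mM_0$ is injective. Indeed, $S$ is invariant along any kernel direction, and $\pi$ is constant along it by boundedness, so a variable could be removed.

Third, $S$ is bounded. Otherwise it has a recession direction $\bm h\ne0$. Then $\mM_0(\bm h)$ is nonzero and positive semidefinite, and $\pi$ is constant along $\bm h$. Let $\mM'$ be the compression of $\mM$ to the kernel of $\mM_0(\bm h)$, and put $S'=\{\vz\mid\mM'(\vz)\succeq0\}\supseteq S$. If $\mM'(\vz)\succ0$, then $\mM(\vz+\lambda\bm h)\succ0$ for large $\lambda$, so $\pi(\vz)\in\pi(S)$. By the first property, such $\vz$ are dense in $S'$. Hence $\pi(S')$ and $\pi(S)$ have the same closure, contrary to minimality.

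Move the origin to a maximizer of $\det\mM$ on $S$, and apply a congruence to get $\mM(0)=\bm I$. Optimality gives $\tr\mM_0(\vz)=0$ for all $\vz$. After a linear change of variables,
\[
 \mM(\vz)=\bm I+\sum_{i=1}^pz_i\bm B_i
\]
with traceless matrices $\bm B_i$ that are orthonormal in the Frobenius inner product. In particular $p\le m^2$. The set $S$ contains the unit ball. It lies in the ball of radius $m$, since $\|\vz\|_2\le\|\mM(\vz)\|_F\le\tr\mM(\vz)\le m$ on $S$.

Denote these normalized data by $\pi_j,\mM_j,S_j$. The maps $\pi_j$ are uniformly bounded on the unit ball. Along a subsequence, the dimensions are constant, $\pi_j\to\pi_\infty$ and $\mM_j\to\mM_\infty$. Let $S_\infty=\{\vz\mid\mM_\infty(\vz)\succeq0\}$. The uniform bound on $S_j$ gives $C\subseteq\pi_\infty(S_\infty)$. Conversely, if $\vz\in S_\infty$ and $0<\theta<1$, then $\mM_\infty(\theta\vz)\succ0$. So $\theta\vz\in S_j$ for large $j$, and $\pi_\infty(\theta\vz)\in C$. Letting $\theta\to1$ gives $C=\pi_\infty(S_\infty)$.
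\end{proof}

The magnified crease will be the cone
\begin{equation}
\label{eq:E}
 E=\{(h,t,w,y)\in\RR^4\mid hy\ge0,\ hw\le t^2\}.
\end{equation}
It contains the hyperplane $h=0$. It is the closure of the set of real multiples of the vectors $(1,t,w,y)$ with $y>0$ and $w<t^2$. Indeed, a point $(0,t,w,y)$ with $ty\ne0$ is approached by taking $h$ small with the sign of $y$, and such points are dense in the hyperplane. Consequently, the linear functionals that are nonnegative on $H(E)$ correspond to the members of
\[
 P=\{f\in\RR[t,w,y]\mid\deg f\le2,\ f\ge0\text{ whenever }y\ge0\text{ and }w\le t^2\}.
\]
We introduce the slack $c=t^2-w$ and write $\hat f(t,c,y)=f(t,t^2-c,y)$.

Let $\mathcal B$ be the algebra of finite real linear combinations of the monomials $t^ic^ay^b$, where $i$ is a nonnegative integer and $a,b\in\mathbb Q$. Its elements are functions on $\RR\times(0,\infty)^2$. The following example is the source of the lower bound.

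\begin{lemma}
\label{lem:example}
The polynomial $f=(y-t)^2+y+w^2-w$ belongs to $P$, but $\hat f$ is not a sum of squares in $\mathcal B$.
\end{lemma}
\begin{proof}
Let $y\ge0$ and $w\le t^2$. Clearly $f\ge0$ unless $0<w<1$, so let $w=s^2$ with $0<s<1$ and $s\le|t|$. If $y\ge s$, then $y\ge w$ and $f\ge0$. If $y<s$, then
\[
 f\ge(s-y)^2+y+s^4-s^2=(y-s^2)^2+y\bigl(s^2+(1-s)^2\bigr)\ge0.
\]
Hence $f\in P$.

Suppose now that
\[
 \hat f=(t^2-c)^2-2yt+c+y+y^2=\|\bm g\|_2^2
\]
for a vector $\bm g$ with entries in $\mathcal B$. Comparing degrees in $t$ gives $\bm g=\bm\alpha t^2+\bm\beta t+\bm\gamma$, where $\bm\alpha,\bm\beta,\bm\gamma$ depend only on $c$ and $y$. Averaging over $\pm t$ yields
\begin{equation}
\label{eq:beta}
 t^2\|\bm\beta\|_2^2\le(t^2-c)^2+c+y+y^2.
\end{equation}
A finite linear combination of powers of one variable that is bounded on $(0,\infty)$ is constant. Fix $y$, and use \eqref{eq:beta} with $t=1$ for $c\le1$ and with $t=\sqrt c$ for $c\ge1$. This shows that $\bm\beta$ is bounded in $c$, hence independent of $c$. Taking $t=\sqrt c$ and $c\to\infty$ gives $\|\bm\beta\|_2\le1$. So $\bm\beta$ is bounded in $y$ as well, and is a constant vector.

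The coefficients of $t^4$, $t^2$, $t$ and $1$ give
\[
 \|\bm\alpha\|_2^2=1,\quad\|\bm\beta\|_2^2+2\bm\alpha^\top\bm\gamma=-2c,\quad\bm\beta^\top\bm\gamma=-y,\quad\|\bm\gamma\|_2^2=c+c^2+y+y^2.
\]
As $c,y\to0$, the last equation gives $\bm\gamma\to0$. The first two then force $\bm\beta=0$, which contradicts the third.
\end{proof}

It remains to show that a semidefinite formulation of $H(E)$ would produce the sum of squares just excluded. Call a commutative $\RR$-algebra $B$ \emph{real} if $\sum_ib_i^2=0$ implies that every $b_i$ is zero. Let $B\Pu{s}=\bigcup_{d\ge1}B((s^{1/d}))$ be the ring of formal Puiseux series over $B$. The \emph{leading term} of a nonzero series is its term of lowest order. Leading terms show that $B\Pu{s}$ is real when $B$ is. For a real vector space $U$ inside an algebra, $\Sigma U^2$ denotes the set of sums of squares of elements of $U$.

\begin{lemma}
\label{lem:leading}
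Let $B$ be real and let $U\subseteq B\Pu{s}$ be a finite-dimensional real subspace. There is a finite-dimensional space $U_0$, spanned by elements $bs^e$ with $b\in B$ and $e\in\mathbb Q$, with the following property. If $g\in B\Pu{s}$ and $g(s/\varepsilon)\in\Sigma U^2$ for every real $\varepsilon>0$, then $g\in\Sigma U_0^2$.
\end{lemma}
\begin{proof}
Choose a basis $u_1,\dots,u_r$ of $U$ adapted to the filtration by order. The leading terms $u_{i,0}=b_is^{e_i}$ are then linearly independent over $\RR$. Let $U_0$ be their span, and put $u_{i,\varepsilon}=\varepsilon^{-e_i}u_i(\varepsilon s)$. Substituting $\varepsilon s$ for $s$ in the hypothesis gives real matrices $\bm G_\varepsilon\succeq0$ with
\[
 g=\bm u_\varepsilon^\top\bm G_\varepsilon\bm u_\varepsilon.
\]
The coefficient of $s^e$ in $u_{i,\varepsilon}u_{j,\varepsilon}$ is $\varepsilon^{e-e_i-e_j}$ times a fixed element of $B$, which is zero if $e<e_i+e_j$. We may therefore let $\varepsilon\to0$ one coefficient at a time, each time within a finite-dimensional subspace of $B$.

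Suppose $\|\bm G_\varepsilon\|_F\to\infty$ as $\varepsilon\to0$. Dividing by this norm and passing to a subsequence gives $\bm u_0^\top\bm G\bm u_0=0$ with $0\ne\bm G\succeq0$. This is impossible, since $B\Pu{s}$ is real and the $u_{i,0}$ are independent. So $\bm G_\varepsilon$ converges to some $\bm G\succeq0$ along a sequence $\varepsilon\to0$, and $g=\bm u_0^\top\bm G\bm u_0\in\Sigma U_0^2$.
\end{proof}

\begin{lemma}
\label{lem:model}
The cone $H(E)$ is not a shadow.
\end{lemma}
\begin{proof}
Suppose $H(E)=\{\pi(\vz)\mid\mM(\vz)\succeq0\}$. As in the proof of Lemma \ref{lem:limit}, we may assume that some $\mM(\vz)$ is positive definite. We also append the constant diagonal block $1$ to $\mM$. For $f\in P$, let $\ell_f$ be the linear functional with $\ell_f(\bm\xi\bm\xi^\top)=f(t,w,y)$ for $\bm\xi=(1,t,w,y)^\top$. It is nonnegative on $H(E)$. Strong duality gives a real matrix $\bm Y_f\succeq0$ such that
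\begin{equation}
\label{eq:dual}
 \ell_f(\pi(\vz))=\langle\bm Y_f,\mM(\vz)\rangle.
\end{equation}
The appended block absorbs the nonnegative constant term. Since \eqref{eq:dual} is an identity of polynomials in $\vz$, it holds over every commutative $\RR$-algebra.

\textbf{Step 1: one space of squares for all of $P$.}
Let $F\subset\RR$ be the field generated by the coefficients of $\pi$ and $\mM$. It is countable, so we can fix $\tau\in\RR$ transcendental over $F$. For all real $c,y\ge0$, there are a vector $\vz$ and a square matrix $\bm V$ with
\begin{equation}
\label{eq:lift}
 \pi(\vz)=\bm\xi\bm\xi^\top,\qquad\mM(\vz)=\bm V\bm V^\top,\qquad\text{where }\bm\xi=(1,\tau,\tau^2-c,y)^\top.
\end{equation}
By Lemma \ref{lem:known}(c), this system also has a solution over $\RR\Pu{c}\Pu{y}$, where $c$ and $y$ are now the indeterminates. They are positive because they are squares.

In characteristic zero, a derivation extends to every field extension. Extend $d/d\tau$ from $F(\tau)$ to a derivation $\partial$ of $\RR$. By the Leibniz rule,
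\[
 \Phi(a)=\sum_{j\ge0}\frac{\partial^j(a)}{j!}\,t^j
\]
defines a ring homomorphism $\RR\to\RR[[t]]$. It fixes $F$ and sends $\tau$ to $\tau+t$. Apply $\Phi$ to every coefficient of the series in $\vz$ and $\bm V$. As $\pi$ and $\mM$ are defined over $F$, we obtain a solution of \eqref{eq:lift}, with $\tau+t$ in place of $\tau$, over the ring
\[
 \RR[[t]]\Pu{c}\Pu{y}.
\]
From now on this ring carries its usual $\RR$-algebra structure. Let $U$ be the real span of the entries of the new matrix $\bm V$. For each $f\in P$, equation \eqref{eq:dual} gives
\[
 f\bigl(\tau+t,(\tau+t)^2-c,y\bigr)=\sum_{i,j}\bigl(\bm Y_f^{1/2}\bm V\bigr)_{ij}^2\in\Sigma U^2.
\]
The invertible affine substitution $(t,w,y)\mapsto(t+\tau,w+2\tau t+\tau^2,y)$ preserves $t^2-w$ and $y$, so it maps $P$ onto itself. Hence $\hat f\in\Sigma U^2$ for every $f\in P$.

\textbf{Step 2: scaling $y$.}
The cone $P$ is invariant under $y\mapsto y/\varepsilon$. Apply Lemma \ref{lem:leading} with the real algebra $B=\RR[[t]]\Pu{c}$ and $s=y$. We obtain a finite-dimensional space $U_1$, spanned by elements $b(t,c)y^e$ with $b\in\RR[[t]]\Pu{c}$, such that $\hat f\in\Sigma U_1^2$ for every $f\in P$.

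\textbf{Step 3: scaling $t$ and $c$.}
The substitution $(t,c)\mapsto(ts,cs^2)$ is an $\RR$-algebra homomorphism from the ring of finite sums of elements $b(t,c)y^e$ into $\mathcal B\Pu{s}$. It is well defined because the exponents of $c$ in each $b$ are bounded below and have a common denominator, so only finitely many monomials contribute to each power of $s$. Let $U_2$ be the image of $U_1$.

The cone $P$ is invariant under $(t,w)\mapsto(t/\varepsilon,w/\varepsilon^2)$. So for every $f\in P$, the series $g(s)=\hat f(ts,cs^2,y)$ satisfies $g(s/\varepsilon)\in\Sigma U_2^2$ for all $\varepsilon>0$. By Lemma \ref{lem:leading} with $B=\mathcal B$, it is a sum of squares of series that have finitely many terms. Setting $s=1$ shows that $\hat f$ is a sum of squares in $\mathcal B$. This contradicts Lemma \ref{lem:example}.
\end{proof}

We can now prove the classification.

\begin{theorem}
\label{thm:main}
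Let $n\ge2$ and $k>1$. The problem \QM\ has an exact semidefinite formulation if and only if $n\le3$ or $k\ge n-1$. If $n\ge4$ and $1<k<n-1$, then every program \eqref{eq:general} gives a wrong value for some $\mA\succeq0$.
\end{theorem}

\begin{proof}
\textbf{Sufficiency:}
Lemma \ref{lem:large} covers $k\ge n-1$, which includes $n=2$. Lemma \ref{lem:three} covers the remaining values of $k$ for $n=3$.

\textbf{Necessity:}
Let $n\ge4$ and $1<k<n-1$, and suppose that some program is correct for all $\mA\succeq0$. By Lemmas \ref{lem:hull} and \ref{lem:known}(a), the cone $H(K)$ is a shadow, say of size $m$. We deduce that $H(E)$ is a shadow.

On $\RR^{n-1}$, consider the quadratic form
\[
 J(\bm u)=k\|\bm u\|_2^2-(\bm1^\top\bm u)^2.
\]
It has $n-2\ge2$ positive eigenvalues and, since $k<n-1$, one negative eigenvalue. On the vectors with positive entries summing to one, $\|\bm u\|_2^2$ takes every value in $[1/(n-1),1)$. So there is a vector $\bm p$ with positive entries, $\bm1^\top\bm p=1$ and $J(\bm p)=0$.

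Because $J$ is nondegenerate, there is a vector $\bm b$ with $J(h\bm p+w\bm b)=-hw$ for all $h,w$. The $J$-orthogonal complement of $\bm p$ and $\bm b$ is positive definite and has dimension $n-3\ge1$. Choose $\bm a$ in it with $J(\bm a)=1$. Then
\[
 J(h\bm p+t\bm a+w\bm b)=t^2-hw.
\]
For $\varepsilon>0$, define an injective linear map $\bm L_\varepsilon:\RR^4\to\RR^{n-1}\times\RR$ by
\[
 \bm L_\varepsilon(h,t,w,y)=\bigl(h\bm p+\varepsilon^2t\,\bm a+(\varepsilon^4w-2\varepsilon^3y)\,\bm b,\ \ \varepsilon^3y\bigr),
\]
and let $K_\varepsilon$ be the preimage of $K$. It is a closed cone, symmetric about the origin.

Let $(t,w,y)$ range over a bounded set, and put $\vx=\bm L_\varepsilon(1,t,w,y)$. For small $\varepsilon$, the first $n-1$ entries of $\vx$ are positive and their sum is $\sigma=1+O(\varepsilon^2)$. Hence, uniformly on that set,
\begin{align}
 k\|\vx\|_2^2-\|\vx\|_1^2
 &=\varepsilon^4(t^2-w)+2\varepsilon^3y-2\sigma\varepsilon^3|y|+(k-1)\varepsilon^6y^2\notag\\
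 &=\varepsilon^4\Bigl(t^2-w-\frac{2(|y|-y)}{\varepsilon}+O(\varepsilon)\Bigr).\label{eq:zoom}
\end{align}
If $y>0$ and $w<t^2$, it follows that $(1,t,w,y)\in K_\varepsilon$ for all small $\varepsilon$. The multiples of these points are dense in $E$.

Conversely, take a limit of points of $K_\varepsilon$ along a sequence $\varepsilon\to0$. If its first coordinate is zero, it lies in $E$. Otherwise we normalize the first coordinates to $1$, and \eqref{eq:zoom} shows that the limit satisfies $y\ge0$ and $w\le t^2$. So it lies in $E$ in both cases.

Let $S^3$ be the unit sphere of $\RR^4$. By compactness, $K_\varepsilon\cap S^3\to E\cap S^3$ in Hausdorff distance, and therefore $H(K_\varepsilon\cap S^3)\to H(E\cap S^3)$. If the range of a sum $\sum_i\vx_i\vx_i^\top$ lies in that of $\bm L_\varepsilon$, then so does each $\vx_i$. Thus
\[
 H(K_\varepsilon\cap S^3)=\{\bm Y\mid\bm L_\varepsilon\bm Y\bm L_\varepsilon^\top\in H(K),\ \tr\bm Y=1\},
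\]
which is a shadow of size at most $m$ for every $\varepsilon$. By Lemma \ref{lem:limit}, $H(E\cap S^3)$ is a shadow, and so is its conic hull $H(E)$. This contradicts Lemma \ref{lem:model}.
\end{proof}

Although the inequality variant has a convex feasible set, its threshold is the same.

\begin{corollary}
\label{cor:ineq}
Let $n\ge2$ and $k>1$. The problem \QMI\ has an exact semidefinite formulation if and only if $n\le3$ or $k\ge n-1$. If $n\ge4$ and $1<k<n-1$, then every program \eqref{eq:general} gives a wrong value for some $\mA\succeq0$.
\end{corollary}
\begin{proof}
Lemmas \ref{lem:large} and \ref{lem:three} supply the formulations. In the other cases, Theorem \ref{thm:main} shows that $H_=$ is not a shadow, and Lemma \ref{lem:hull} applies to the inequality variant too.
\end{proof}

Nor can the error be made arbitrarily small by tuning the coefficients of a program of fixed size.

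\begin{corollary}
\label{cor:gap}
Let $n\ge4$ and $1<k<n-1$, and consider either problem. For every $m$ there is $\eta=\eta(n,k,m)>0$ such that every program \eqref{eq:general} of size at most $m$ misses the optimal value by at least $\eta$ for some symmetric $\mA$ with $\|\mA\|_F=1$.
\end{corollary}
\begin{proof}
The Hausdorff distance between nonempty bounded convex sets equals the largest difference of their support functions on the unit sphere. If the claim failed, $H_=$ or $H_\le$ would be a limit of shadows of size at most $m$. It would then be a shadow by Lemma \ref{lem:limit}, contrary to Theorem \ref{thm:main} or Corollary \ref{cor:ineq}.
\end{proof}

\section*{Data Availability}
This work is theoretical and uses no data.

\end{document}
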